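# SAMPLING POLYGONAL SIGNALS WITH LOCAL RATE OF INNOVATION USING A FIXED KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A convex polygon with $N$ corners is known to be determined by its samples when the kernel reproduces polynomials of degree proportional to $N$. Such a kernel must grow with the whole scene.

We show that only the local number of corners matters. Consider compactly supported images that are piecewise polynomial of degree $r$, with straight edges and at most $K$ edge endpoints in any $D\times D$ window. If $m\ge4K(r+1)-1$ and $D\ge D_0(K,m)$, noiseless samples with the tensor-product B-spline of degree $m$ distinguish all such images. For larger $m$, still of order $K(r+1)$, and $D$ of order $Km$, we give a reconstruction algorithm. For fixed parameters it uses polynomially many exact real operations.

We also treat integer-valued polytopal signals in any dimension. A randomly perturbed kernel of fixed compact support determines all of them when the sampling rate exceeds twice their local rate of innovation, and almost all of them when it exceeds that rate. The latter threshold is sharp.

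*Index Terms*— Signal sampling, finite rate of innovation, B-splines, polygons, polytopes, Radon transforms, iterative reconstruction.

## 1. INTRODUCTION

A sampling theorem prescribes one kernel and one sampling rate for signals of any extent. For signals with finite rate of innovation (FRI) [16], the rate should be governed by the number of parameters per unit length. In 1-D, Dragotti, Vetterli and Blu [5] obtained a theorem of this kind. A kernel of support $L$ that reproduces polynomials up to degree $2K-1$ determines any stream with at most $K$ Diracs in each interval of length $2KL$, whatever their total number.

For shapes, the known results are mostly global. Shukla and Dragotti [13] combined Radon projections with annihilating filters to recover a convex polygon with $N$ corners, using a kernel that reproduces degree $4N-3$. They extended the method to piecewise polynomials and polytopes. Other moment methods for polygons and polytopes [9, 7, 12], and the schemes for curves in [10, 6], also need an order that grows with the complexity of the whole shape. Local schemes exist for isolated step edges [2], and for sides of rational slope, with a neighbourhood that depends on the slopes [14]. The difficulty is that sparse corners do not make an image locally simple, since any number of long edges may cross one pixel.

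In this paper, we remove the dependence on $N$ without assuming convexity or restricting the slopes, lengths or spacing of the edges. All results concern compactly supported signals and noiseless samples.

- Proposition 1 shows that a B-spline whose degree is linear in the number of edge endpoints per window suffices, provided that the window is large enough. In particular, degree 7 distinguishes all polygons whose corners are at least a certain fixed distance apart.
- Proposition 2 gives an algorithm whose degree and window side have the same orders in $K$ as in [5], with large constants.
- Proposition 3 shows that, when the kernel may be perturbed, the local rate of innovation is the exact threshold for almost sure uniqueness of integer-valued polytopal signals in $\mathbb R^n$.

Section 2 develops a weighted form of the tomographic approach of [13]. Section 3 applies it to B-spline samples and then turns to higher dimensions. Section 4 concludes.

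## 2. WEDGES AND THEIR PROJECTIONS

### 2.1. Wedge expansion

Fix $r\ge0$, and identify functions that agree almost everywhere. A *polygonal image* $g(x,y)$ has finitely many straight edges, which meet only at their endpoints. On each component of the complement of the edges, $g$ is a polynomial of degree at most $r$. On the unbounded component it is zero.

For positive integers $K$ and $D$, let $\mathcal G(K,D)$ be the class of such images with at most $K$ edge endpoints in every *window* $(s,s+D]\times(t,t+D]$. A point is counted once for each edge that ends there. For a bilevel image bounded by disjoint simple polygons, $r=0$ and each corner counts twice.

A *wedge* with apex $(x_w,y_w)$ and slope $\sigma_w$ is a function

$$w(x,y)=p_w(x,y)\,\mathbf 1\{y<y_w,\ x>\ell_w(y)\},\qquad \ell_w(y)=x_w+\sigma_w(y-y_w),$$

where $p_w\neq0$ is a polynomial of degree at most $r$. Sums and sets of wedges are always *reduced*: wedges with the same apex and slope are merged, and zero terms are dropped.

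Suppose a non-horizontal edge of $g$ lies on the line $x=\ell(y)$ between heights $y^-<y^+$. Let $p$ be the polynomial on its right minus the polynomial on its left. Crossing the image from left to right shows that

$$g=\sum_{\text{edges}}p\cdot\mathbf 1\{y^-<y<y^+,\ x>\ell(y)\}.$$

Each nonzero term is a difference of two wedges. This is a planar form of the signed cone decomposition of Lawrence [8].

A nonempty reduced sum cannot vanish. Indeed, choose one of its lines $x=\ell_w(y)$, and take the wedge $w$ with the highest apex among those on that line. At a generic point of the line just below this apex, the polynomials on the two sides differ by $p_w\ne0$. This proves:

**Lemma 1.** *The reduced expansion of a finite sum of wedges is unique. Every $g\in\mathcal G(K,D)$ is such a sum, and at most $K$ of its wedges have their apex in any one window.*

### 2.2. Weighted projections

Fix $m\ge1$ and put $M=m+r+2$. For a finite sum of wedges $f$ and an integer *level* $j$, define

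$$G_jf(x)=\int_j^\infty f(x,y)(y-j)^m\,dy,\qquad \Lambda_jf=\frac{d^M}{dx^M}\,G_jf. \tag{1}$$

A *spike* at $z$ is a linear combination of $\delta_z,\delta_z',\dots,\delta_z^{(r)}$. We say that a distribution *annihilates degree $d$* if it vanishes on all polynomials of degree at most $d$. We make three observations.

**(a)** A wedge with $y_w\le j$ contributes nothing to (1). Let $y_w>j$, and call $z=\ell_w(j)$ the *crossing* of $w$ at level $j$. Put

$$F(x)=\int_j^{y_w}p_w(x,y)(y-j)^m dy,\qquad E(x)=\int_j^{j+(x-z)/\sigma_w}p_w(x,y)(y-j)^m dy,$$

with $E=0$ if $\sigma_w=0$. For every sign of $\sigma_w$,

$$G_jw=(F-E)\,\mathbf 1\{x>x_w\}+E\,\mathbf 1\{x>z\}.$$

Here $\deg F\le r$, $\deg E<M$, and $(x-z)^{m+1}$ divides $E$. Differentiating the two terms gives

$$\Lambda_jw=A_{w,j}+B_{w,j}, \tag{2}$$

where $A_{w,j}$ is supported at $x_w$ and has order less than $M$, and $B_{w,j}$ is a spike at $z$. Both are linear in $p_w$.

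**(b)** The function $G_jw$ is zero far to the left and equals $F$ far to the right. Its $(r+1)$-th derivative therefore has compact support. Since $\Lambda_jw$ involves $m+1$ further derivatives, $A_{w,j}+B_{w,j}$ annihilates degree $m$.

**(c)** If $k(r+1)\le m+1$, a sum of $k$ spikes that annihilates degree $m$ is zero, by Hermite interpolation.

Thus an edge appears in $\Lambda_jg$ only below its endpoints and at its crossing. Edges that merely pass overhead leave no trace, however many there are.

### 2.3. Separating apexes from foreign crossings

We now show that a few spikes cannot hide a few apexes at many levels. Let $C$ be a finite set of wedges. Call a level $j$ *null for $C$* if it lies strictly below all apexes of $C$ and there is a sum $Z_j$ of $z_j$ spikes such that

$$(|C|+z_j)(r+1)\le m+1\quad\text{and}\quad\sum_{w\in C}A_{w,j}+Z_j\ \text{ annihilates degree }2m+1. \tag{3}$$

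No relation is assumed between the $Z_j$ at different levels. Suppose that $C$ is nonempty and has $2m+2$ null levels. Put $f=\sum_{w\in C}w$, $u=\partial_x^{r+1}f$ and $y_*=\min_{w\in C}y_w$.

*Step 1: the spikes are forced.* At a null level, $Z_j-\sum_CB_{w,j}$ annihilates degree $m$, by (3) and (b). It vanishes by (c). Hence $\Lambda_jf$ annihilates degree $2m+1$, which means that $(G_jf)^{(r+1)}$ annihilates degree $m$.

*Step 2: $u$ has compact support and vanishing moments.* For $y<y_w$,

$$\partial_x^{r+1}w(\cdot,y)=\sum_{s=0}^r(\partial_x^sp_w)(\ell_w(y),y)\,\delta^{(r-s)}_{\ell_w(y)}. \tag{4}$$

Pairing (4) with $x^a$ gives a polynomial in $y$ of degree at most $a$. For $0\le a\le m$, let

$$\mu_a(y)=\langle u(\cdot,y),x^a\rangle,\qquad \Phi_a(t)=\int_t^\infty\mu_a(y)(y-t)^m\,dy.$$

For $t<y_*$, $\Phi_a$ is a polynomial of degree at most $2m+1$. By Step 1 it has $2m+2$ zeros, so it vanishes for all $t<y_*$. Differentiating $m+1$ times gives $\mu_a(t)=0$ there.

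Each slice $u(\cdot,t)$ is a sum of at most $|C|$ spikes, so (c) shows that $u=0$ below $y_*$. By (4), $u$ then has compact support. Now $\Phi_a(t)=\langle u,x^a(y-t)^m\rangle=0$ for all $t<y_*$, and so

$$\langle u,x^ay^b\rangle=0,\qquad 0\le a,b\le m. \tag{5}$$

*Step 3: the Radon projections of $u$ vanish.* This step is the annihilating filter argument of [13]. Choose $(\xi,\eta)$ with $\eta+\sigma_w\xi>0$ for all $w\in C$. For $\lambda>0$, integrate (4) against $e^{\lambda(\xi x+\eta y)}$ over $y<y_w$. The integral converges. Its $s$-th term is $e^{\lambda(\xi x_w+\eta y_w)}$ times a combination of the powers $\lambda^{r-s-k-1}$, $0\le k\le r-s$. Therefore

$$\lambda\,\big\langle u,e^{\lambda(\xi x+\eta y)}\big\rangle=\sum_{w\in C}\pi_w(\lambda)\,e^{\lambda(\xi x_w+\eta y_w)},\qquad\deg\pi_w\le r.$$

Both sides are entire in $\lambda$. The right side solves a linear differential equation with constant coefficients of order $|C|(r+1)\le m+1$. By (5), the left side vanishes at $\lambda=0$ to order at least $m+2$. Hence both sides are zero.

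The Laplace transform of $u$ thus vanishes on an open set of $(\xi,\eta)$, so $u=0$. Since $f$ vanishes far to the left in every horizontal strip of finite height, $f=0$. This contradicts Lemma 1, and we have proved:

**Lemma 2.** *A set of wedges with $2m+2$ null levels is empty.*

## 3. SAMPLING WITH A FIXED KERNEL

### 3.1. Samples and local moments

Let $\beta_m$ be the B-spline of degree $m$ with knots $0,1,\dots,m+1$. The samples of $f$ are

$$S_{i,j}(f)=\iint f(x,y)\,\beta_m(x-i)\,\beta_m(y-j)\,dx\,dy,\qquad i,j\in\mathbb Z. \tag{6}$$

Put $\gamma=m+M+1=2m+r+3$. We use the standard identities

$$t_+^m=m!\sum_{l\ge0}\binom{l+m}{m}\beta_m(t-l),\qquad \beta_{\gamma-1}^{(M)}(t)=\sum_{k=0}^M(-1)^k\binom Mk\beta_m(t-k).$$

For any finite sum of wedges $f$, they give

$$T_{i,j}(f):=\langle\Lambda_jf,\beta_{\gamma-1}(\cdot-i)\rangle=m!\sum_{k=0}^M\sum_{l\ge0}(-1)^{M+k}\binom Mk\binom{l+m}mS_{i+k,j+l}(f). \tag{7}$$

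The sum is finite because $f$ vanishes above its highest apex.

Let $I=(s,s']$ have integer endpoints. Its *margins* are $(s-\gamma,s]$ and $(s',s'+\gamma]$. Any polynomial of degree less than $\gamma$ is a combination of the shifts $\beta_{\gamma-1}(\cdot-i)$. Keep only the terms with $s-\gamma\le i\le s'$. The result is a $C^M$ function that equals the polynomial on $[s-1,s'+1]$ and vanishes outside $(s-\gamma,s'+\gamma)$. As in [5], this gives local moments:

**Lemma 3.** *Let $\Lambda$ be a finite combination of Diracs and their derivatives of order less than $M$, none located in the margins of $I$. If $\langle\Lambda,\beta_{\gamma-1}(\cdot-i)\rangle=0$ for $s-\gamma\le i\le s'$, then the part of $\Lambda$ in $I$ annihilates degree $2m+1$.*

### 3.2. Example: separated corners cannot be recovered locally

Let $\chi$ be the indicator of $[0,\tfrac12)+\mathbb Z$ and let $R$ be a large integer. Put

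$$U=x+(1-1/R)y,\qquad V=(1+1/R)x+y,$$
$$g_1=\chi(U)(1-\chi(V)),\qquad g_2=(1-\chi(U))\chi(V).$$

Each $g_i$ is a periodic union of disjoint parallelograms. The matrix $\begin{pmatrix}R&R-1\\R+1&R\end{pmatrix}$ has determinant one, so the corners form the lattice $(R/2)\mathbb Z^2$.

The function $\chi(U)$ has period one in $x$, and $\chi(V)$ has period one in $y$. Since the shifts of $\beta_m$ sum to one, all samples of both functions equal $1/2$. But $g_1-g_2=\chi(U)-\chi(V)$. Hence $g_1$ and $g_2$ have identical samples for every $m$, although their corners are arbitrarily far apart.

Compact support therefore cannot simply be dropped. Keeping only the parallelograms that meet a large disc also shows that no rule can recover an image at a point from the samples within a fixed distance of it. Information has to be carried in from the border of the image.

### 3.3. Uniqueness for polygonal images

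Assume $m+1\ge4K(r+1)$, and set

$$\kappa=2K,\qquad \varepsilon=\frac1{4(\kappa+1)^3},\qquad h=(\kappa+2)(2m+2),\qquad D_0(K,m)=\frac h{\varepsilon^2}. \tag{8}$$

Let $D\ge D_0$ and $\theta=(1+\varepsilon)^{1/h}$. Then $\theta^D\ge1/\varepsilon$ by Bernoulli's inequality, and $\varepsilon D\ge8\gamma$ because $\gamma\le3(m+1)$.

Suppose that two distinct images in $\mathcal G(K,D)$ have the same samples. Their difference $e$ has at most $\kappa$ wedges per window, and all $T_{i,j}(e)$ vanish.

*Choice of height.* Let $c(j)$ count the wedges of $e$ with $y_w>j$. The quantity $c(j)\theta^j$ vanishes for large $j$ and tends to zero as $j\to-\infty$. Let the integer $j_0$ maximize it, and put $c_0=c(j_0)>0$. Then

$$c(j_0-h)\le(1+\varepsilon)c_0,\qquad c(j_0+D)\le\varepsilon c_0.$$

Call a wedge *central* if $j_0<y_w\le j_0+D$. Call it *stray* if $y_w>j_0-h$ and it is not central. There are at least $(1-\varepsilon)c_0$ central wedges and at most $2\varepsilon c_0$ stray ones.

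*Choice of interval.* For $s\in\mathbb Z$, let $I_s=(s,s+D]$. Let $\mathcal S$ be the set of $s$ for which $I_s$ contains $x_w$ for some central wedge and for no stray wedge. Each real number lies in exactly $D$ of the intervals, and each interval accounts for at most $\kappa$ central wedges. Hence

$$|\mathcal S|\ge Dc_0\Big(\frac{1-\varepsilon}\kappa-2\varepsilon\Big)>0.$$

Consider the $h$ levels $j_0-h\le j<j_0$. Call the pair $(s,j)$ *spoiled* in either of two cases:

- more than $\kappa$ wedges have their crossing at level $j$ in $I_s$;
- a margin of $I_s$ contains $x_w$ or $\ell_w(j)$ for some wedge with $y_w>j$.

For fixed $j$, the first case occurs for at most $D(1+\varepsilon)c_0/(\kappa+1)$ values of $s$. The second occurs for at most $2\gamma\cdot2(1+\varepsilon)c_0\le\varepsilon Dc_0$ values. Moreover,

$$\frac{\kappa+1}{\kappa+2}\Big(\frac{1-\varepsilon}\kappa-2\varepsilon\Big)-\Big(\frac{1+\varepsilon}{\kappa+1}+\varepsilon\Big)\ge\frac1{\kappa(\kappa+1)(\kappa+2)}-4\varepsilon\ge0.$$

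Each level is therefore unspoiled for at least a fraction $1/(\kappa+2)$ of $\mathcal S$. Consequently, some $s\in\mathcal S$ has at least $h/(\kappa+2)=2m+2$ unspoiled levels.

Let $C$ be the set of central wedges with $x_w\in I_s$, so that $1\le|C|\le\kappa$. At an unspoiled level, (2) shows that the part of $\Lambda_je$ in $I_s$ is $\sum_CA_{w,j}$ plus at most $\kappa$ spikes. By Lemma 3 and the inequality $2\kappa(r+1)\le m+1$, that level is null for $C$. This contradicts Lemma 2. We have proved our main result.

**Proposition 1.** *Let $m\ge4K(r+1)-1$ and $D\ge D_0(K,m)$. Two images in $\mathcal G(K,D)$ with the same samples (6) are equal.*

For bilevel images bounded by disjoint simple polygons, with at most $N$ corners *per window*, degree $8N-1$ suffices. Taking $N=1$ gives degree 7.

Linear growth in $N$ is necessary. Rotate a regular $N$-gon about its centre inside one pixel. Each sample is a trigonometric polynomial in the angle, of degree at most $2m$ and period $2\pi/N$. If $m<N/2$, every sample is constant.

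### 3.4. Iterative reconstruction

Now assume

$$m+1\ge200K(r+1),\qquad D\ge1000K(m+1). \tag{9}$$

Let the edges of $g\in\mathcal G(K,D)$ lie in $(0,PD]^2$. Divide this square into *blocks* $(aD,(a+1)D]\times(bD,(b+1)D]$, where $0\le a,b<P$. To the block $(a,b)$ attach the interval $X=((a-1)D,(a+2)D]$ and the $D$ levels $J=\{(b-1)D+1,\dots,bD\}$.

A *model* for the block consists of a set $C$ of wedges with $x_w\in X$ and $y_w>(b-1)D$, together with a sum $Z_j$ of $z_j$ spikes in $X$ for each $j\in J$. Its *cost* is $|C|+D^{-1}\sum_Jz_j$. It *fits* data $T_{i,j}$ if

$$T_{i,j}=\Big\langle\sum_{w\in C,\ y_w>j}A_{w,j}+Z_j,\ \beta_{\gamma-1}(\cdot-i)\Big\rangle\quad\text{for }j\in J,\ [i,i+\gamma]\subset\overline X. \tag{10}$$

*Cheap models agree inside the block.* Suppose that two models of cost at most $50K$ fit the same data. Their difference is a model $(C,Z)$ of cost at most $Q=100K$ that fits zero data.

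Consider the $4Q$ intervals

$$(aD-t\gamma,\ (a+1)D+t\gamma],\qquad 0\le t<4Q.$$

Their margins are disjoint, and they lie in $X$ because $4Q\gamma\le D$ by (9). Summed over $J$, the number of apex terms and spikes is at most $QD$. One of these intervals, $I$, therefore has a term in its margins at no more than $D/4$ levels. Also, $|C|+z_j>2Q$ holds at no more than $D/2$ levels. At least $D/4$ levels have neither defect.

As $j$ varies, the set $\{w\in C:x_w\in I,\ y_w>j\}$ takes at most $Q+1$ values. One value $C'$ thus occurs at no fewer than $D/(4Q+4)\ge2m+2$ of these levels. They are null for $C'$, by Lemma 3 and the inequality $2Q(r+1)\le m+1$. Lemma 2 shows that $C'$ is empty. But $C'$ contains every wedge of $C$ with apex in the block. Hence the two models have the same wedges there.

*One round of correction.* Let $\hat g$ be a sum of wedges with apexes in $(0,PD]^2$ and at most $K$ wedges per block. Put $e=g-\hat g$. The data $T_{i,j}(e)$ are known from (7).

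For every block, we look for a model of cost at most $50K$ that fits these data. If one exists, we add to $\hat g$ those of its wedges whose apex lies in the block. If the block then holds more than $K$ wedges of $\hat g$, we delete them all. All blocks are updated simultaneously.

We analyse this round as in the decoding of expander codes [15], but with errors weighted by height. Define

$$\Psi(e)=\sum_{w\text{ in }e}2^{b(w)},$$

where $b(w)$ is the row of the block containing the apex of $w$.

Every block has a *true model* that fits the data. It consists of the wedges of $e$ with $x_w\in X$ and $y_w>(b-1)D$, and of all spikes $B_{w,j}$ of $e$ that fall in $X$. Let $q(a,b)$ be its cost.

Each real number lies in at most three of the intervals $X$. So a wedge contributes at most $3+3$ to $\sum_aq(a,b)$, and it contributes only if $b\le b(w)+1$. Therefore

$$\sum_{a,b}2^bq(a,b)\le6\sum_w\ \sum_{b\le b(w)+1}2^b\le24\,\Psi(e).$$

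If $q(a,b)\le50K$, the model found agrees with the true model inside the block. The block then receives exactly the wedges of $g$, and none is deleted. In any other block, the new error $e'$ has at most $2K$ wedges. Hence

$$\Psi(e')\le2K\sum_{q(a,b)>50K}2^b\le\frac{24}{25}\,\Psi(e). \tag{11}$$

For $\hat g=0$ we have $\Psi<KP2^P$, and $\Psi<1$ forces $e=0$.

*Cost of a round.* The search for a model is a semialgebraic problem whose size depends only on $K,r,m,D$. Emptiness of a semialgebraic set can be decided, and a point of a nonempty one found, in a number of steps bounded in terms of the numbers of variables and constraints and their degrees [4]. The steps are exact real operations: arithmetic, comparisons and extraction of real roots of univariate polynomials. The samples of $\hat g$ are integrals of polynomials over polygons, and those needed in (7) take polynomially many operations in $P$. Altogether, we obtain:

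**Proposition 2.** *Under (9), every $g\in\mathcal G(K,D)$ with edges in $(0,PD]^2$ is reconstructed exactly from its samples by the algorithm below. For fixed $K,r,m,D$, the number of exact real operations is polynomial in $P$.*

**Algorithm:**

1. Set $\hat g=0$.
2. Compute $T_{i,j}(g-\hat g)$ using (7).
3. In each block, solve (10) subject to cost at most $50K$, and update $\hat g$ as above.
4. Perform steps 2 and 3 a total of $\lceil25\ln(KP2^P)\rceil$ times, and output $\hat g$.

### 3.5. Polytopes at the rate of innovation

We now allow the kernel to be perturbed, and work in $\mathbb R^n$, $n\ge2$. A *polytopal signal* is a finite integer combination of indicators of bounded convex polytopes. Bilevel polytopes, convex or not, are examples.

The jump of such a signal across an oriented hyperplane is a polytopal signal on that hyperplane. Taking jumps $n$ times, along a flag of affine subspaces that ends at a point $v$, gives a number. This number is linear in the signal and depends only on the signal near $v$. We call $v$ a *corner* if the number is nonzero for some flag. For a convex polytope, the corners are its vertices; compare the algebraic vertices of [1].

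The corners of a nonzero signal affinely span the space, and every hyperplane with nonzero jump is spanned by corners. This follows by induction from dimension zero. Corners of a jump are corners of the signal, which gives the second claim. The signal is constant on the cells cut out by these hyperplanes and has bounded support. So there are at least two such hyperplanes, which gives the first claim.

Fix an integer $L\ge1$ and $0<\delta<1$, and let $\Omega=(-\delta,L)^n$. Let $\mathcal P(K,L)$ be the class of polytopal signals with at most $K$ corners in each $\Omega+k$, $k\in\mathbb Z^n$. A corner has $n$ coordinates, so the local rate of innovation is

$$\rho=nK/L^n\quad\text{parameters per sample}.$$

Let $\varphi_0$ be any continuous kernel supported in $\overline\Omega$. Choose $\psi_1,\psi_2,\ldots\in C_c^\infty(\Omega)$ with dense span in $C_0(\Omega)$, and put

$$\varphi=\varphi_0+\sum_it_i\psi_i,\qquad S_k(f)=\int f(x)\,\varphi(x-k)\,dx. \tag{12}$$

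The $t_i$ are independent and uniform on $[-a_i,a_i]$. The $a_i>0$ decrease fast enough for the series to converge in $C^\infty$, and the perturbation can be as small as we wish.

We use the prevalence method of [11] and its almost sure variant [3]. The additional ingredient is a rank bound, which is needed because all samples share one kernel.

**(a) Rank.** Let $d(e)$ be the dimension of the span of the restrictions $e(\cdot+k)|_\Omega$, $k\in\mathbb Z^n$. Take $s$ residue classes modulo $\mathbb Z^n$, each containing a corner of $e$. Suppose that each $\Omega+k$ contains at most $\kappa$ corners of $e$ from these classes.

The classes have at least $sL^n$ points in $\Omega$, and each of these points is a corner of some shift of $e$. Choose $d(e)$ shifts whose restrictions form a basis. By linearity and locality of jumps, each of the points is a corner of one of these shifts. Thus

$$d(e)\ge sL^n/\kappa. \tag{13}$$

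**(b) Parameters.** Write the corners of $e$ as $v_\alpha+k$, with one representative $v_\alpha$ per class. The signal is specified by the $v_\alpha$ and the following discrete data:

- an integer box containing its support;
- for each jump hyperplane, $n$ pairs $(\alpha,k)$ whose points span it;
- the value of $e$ for each pattern of sides of these hyperplanes.

Fix the discrete data, and let $s$ of the representatives vary, keeping each $n$-tuple affinely independent. This gives a family $e_v$, supported in the box, that is locally Lipschitz from an open subset of $\mathbb R^{ns}$ to $L^1$. There are only countably many choices of discrete data.

**(c) Avoidance.** In such a family, almost surely no $e_v$ with $d(e_v)>ns$ has all its samples zero.

Indeed, for such a $v$, density of the $\psi_i$ gives $ns+1$ shifts $k$ and $ns+1$ indices $i$ for which the matrix $(\langle e_v(\cdot+k),\psi_i\rangle)$ is invertible. Fix one of the countably many choices of shifts and indices, and condition on all the other $t_i$. Wherever the matrix is invertible, the vanishing of these samples expresses the chosen $t_i$ as a locally Lipschitz function of $v$. The image of that function is a null set in $\mathbb R^{ns+1}$.

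*All signals.* Let $\rho<1/2$, and let $e=f-f'\ne0$ with $f,f'\in\mathcal P(K,L)$. Use all $s\ge1$ classes of corners of $e$. Then (13) with $\kappa=2K$ gives $d(e)>ns$. By (b) and (c), almost surely no such $e$ has zero samples.

*Almost all signals.* Let $\rho<1$ and fix $f$. For $e=f-f'\neq0$, let only those $s$ classes vary that contain no corner of $f$. The other representatives can be chosen among the corners of $f$, so there are still countably many families. Corners in the varying classes belong to $f'$. Hence (13) holds with $\kappa=K$ and gives $d(e)>ns$ when $s\ge1$. When $s=0$, the same inequality holds because $e\neq0$.

Thus each fixed $f$ is almost surely determined. The class $\mathcal P(K,L)$ is a countable union of continuous images of semialgebraic sets, so it is $\sigma$-compact in $L^1$. Failure of uniqueness is therefore a Borel condition on $(\varphi,f)$, and Fubini's theorem applies.

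*Converse.* Let $\rho>1$. Place $K$ generic points in each cube $Lk+(0,1-\delta)^n$, $k\in\{0,\dots,P-1\}^n$. Every integer translate of $\Omega$ contains at most $K$ of them. Sort the points by their first coordinate and join consecutive groups of $n+1$ into disjoint simplices.

Small displacements of the vertices give a family in $\mathcal P(K,L)$ with at least $n(KP^n-n)$ parameters. At most $L^n(P+1)^n$ samples can be nonzero, which is fewer when $P$ is large. For a continuous kernel, the samples are $C^1$ functions of the vertices. On the open set where their derivative has maximal rank, the constant rank theorem gives fibres of positive dimension.

We collect these conclusions.

**Proposition 3.** *Let $\rho=nK/L^n$, and let $\varphi$ be the random kernel (12).*

1. *If $\rho<1/2$, then almost surely its samples distinguish all signals in $\mathcal P(K,L)$.*
2. *Let $\rho<1$, and let $\nu$ be any Borel probability distribution on $\mathcal P(K,L)$. Then almost surely, $\nu$-almost every signal is determined by its samples among all signals in $\mathcal P(K,L)$.*
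3. *If $\rho>1$, there is a distribution $\nu$ for which every continuous kernel supported in $\overline\Omega$ fails on a set of positive probability.*

For example, take $n=2$, $L=3$ and $K=2$. An arbitrarily small perturbation of the quadratic B-spline then distinguishes all bilevel polygonal images with at most two corners in any axis-parallel square of side $3+\delta$.

## 4. CONCLUSION

The kernel needed to sample a compactly supported polygonal image depends on the local number of edge endpoints, and not on their total number. In the plane, B-splines suffice, and with a larger degree they admit an iterative reconstruction. In any dimension, perturbed kernels attain the rate of innovation for almost all integer-valued polytopal signals.

The results have three limitations. The windows in (8) and (9) are far too large for practical use, and no robustness to noise is claimed. The kernels of Proposition 3 need not reproduce polynomials, and we give no efficient algorithm for them. Finally, we do not know whether Proposition 1 holds for unperturbed B-splines in three or more dimensions.
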